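\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\tz}{\tilde{z}}
\newcommand{\nT}[1]{\|#1\|_T}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\stp}[1]{\medskip\noindent\emph{#1.}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\title{Triggered Distributed Feedback Optimization:\\ A Short Convergence Proof via Integral Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Pichierri, Carnevale, Sforni, and Notarstefano on event-triggered aggregative feedback optimization. The assumptions are theirs: a strongly connected and weight-balanced network, exponentially stable robots, globally Lipschitz data, and a radially unbounded, possibly nonconvex, steady-state cost. For suitably small gains and with their initialization, trajectories are bounded and approach the stationary set, local minima that are isolated stationary points are asymptotically stable, and Zeno behavior does not occur. The proof bounds all tracking errors in $L^2$ by a small multiple of the descent direction, plus an initial term, and then integrates the derivative of the cost. It needs no Lyapunov function for the robots, no invariance principle, and no prior result on continuous communication. A single inequality describes a set of admissible gains.
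\end{abstract}

\begin{IEEEkeywords}
Multi-Robot Systems; Distributed Optimization; Feedback Optimization; Event-Triggered Communication.
\end{IEEEkeywords}

\section{Introduction}

Many tasks of a robotic team can be encoded in a cost that depends on the individual states and on an average over the team. Pichierri, Carnevale, Sforni, and Notarstefano~\cite{PCSN} treated target monitoring and encirclement in this way. Their main theorem~\cite[Th.~3.1]{PCSN} states that a distributed controller with event-triggered communication drives the robots to the stationary set of the cost. This paper proves that theorem by an elementary argument.

\paragraph*{Related Work}
Distributed aggregative optimization originates in~\cite{LXH}. Feedback optimization of nonlinear plants is analyzed by timescale separation in~\cite{HBHD}. Carnevale, Mimmo, and Notarstefano~\cite{CMN} joined the two settings for nonconvex costs and continuous communication, and~\cite{PCSN} added a triggering rule modeled on~\cite{CNMN}.

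The only earlier proof of the theorem known to us spans~\cite{CMN} and~\cite{PCSN}. In~\cite{CMN}, a change of basis removes the consensus directions and three lemmas supply Lyapunov-like functions, one of them through a converse Lyapunov statement for the plant. Two successive definiteness tests and LaSalle's principle then give convergence. In~\cite{PCSN}, sampling is treated as a perturbation of that system, which takes a bound on the gradient of the composite Lyapunov function and a third definiteness test. The recent operator-theoretic treatment of timescale separation in~\cite{CBSNC} concerns discrete time and contractive or averaged reduced dynamics, so it does not cover this theorem.

The ideas we use have precedents. The small-gain principle is classical~\cite{Zames} and is applied to event-triggered networks in~\cite{DSW}. Bounding the accumulated consensus errors by the accumulated optimization steps, and then closing the loop, is an established method for discrete-time gradient tracking without plant dynamics~\cite{XZSX,NOS,TSS}. Freezing a slowly varying parameter and applying Gr\"onwall's inequality is also classical, see~\cite{DK} for linear systems. Related tracking bounds for contracting systems appear in~\cite{DCGRB}. Our exclusion of Zeno behavior is a direct form of the argument in~\cite{PCSN}; exponentially decaying thresholds were used for this purpose in~\cite{SDJ}.

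\paragraph*{Contributions}
The contribution is a proof of~\cite[Th.~3.1]{PCSN}, under its original assumptions, that works on the triggered system directly. The robots and the consensus filters are each handled by one $L^2$ estimate. The sampling error is just one more input of the filters. Expanding a square then closes the loop and gives one inequality, \eqref{eq:main} below, from which all claims follow. Beyond calculus, the estimates use only the Gr\"onwall and Cauchy--Schwarz inequalities.

The argument also selects all gains at once, through condition~\eqref{eq:gains}. The statement in~\cite{PCSN} asks for mutually independent thresholds, whereas the earlier proofs choose them in sequence: the bound on the consensus time constant depends on the optimization gain, and the bounds on the triggering parameters depend on both. Our condition gives independent thresholds and allows any positive decay rate in the trigger.

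\paragraph*{Organization}
Section~\ref{sec:problem} collects the assumptions. Section~\ref{sec:algorithm} recalls the controller and states the theorem, and Section~\ref{sec:conclusion} concludes. The Appendix contains the whole proof.

\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean norm and $\nT{v}\coloneqq(\int_0^T|v(t)|^2\,\mathrm{d}t)^{1/2}$ for the $L^2$ norm of a signal on $[0,T]$. The operator $\col$ stacks vectors. Dropping a robot index means stacking over the team, as in $x=\col(x_1,\dots,x_N)$ and $h(u)=\col(h_1(u_1),\dots,h_N(u_N))$. The symbol $\nabla$ denotes a gradient or a transposed Jacobian, and $\nabla_1,\nabla_2$ are partial gradients. We set $\one\coloneqq 1_N\otimes I_p$, where $1_N$ is the all-ones vector and $p$ is the dimension of the aggregate.

\section{Problem Formulation}
\label{sec:problem}

The three assumptions below are Assumptions~2.1--2.3 of~\cite{PCSN}. Since there are finitely many Lipschitz constants, we use one constant $\beta>0$ for all of them.

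\subsection{Communication Model}

The $N$ robots are the nodes of a weighted digraph, with $a_{ij}>0$ if robot $i$ receives messages from robot $j$ and $a_{ij}=0$ otherwise. The Laplacian $L$ acts on $v=\col(v_1,\dots,v_N)\in\R^{Np}$ by $(Lv)_i=\sum_j a_{ij}(v_i-v_j)$.

\begin{assumption}\label{ass:graph}
The digraph is strongly connected, and $\sum_j a_{ij}=\sum_j a_{ji}$ for every $i$.
\end{assumption}

Balance gives $v^\top Lv=\frac12\sum_{i,j}a_{ij}|v_i-v_j|^2$, and by connectivity this vanishes only if all $v_i$ agree. Hence, for some $\mu>0$,
\begin{equation}\label{eq:graph}
L\one=0,\qquad \one^\top L=0,\qquad v^\top Lv\ge\mu|v|^2\quad\text{whenever }\one^\top v=0.
\end{equation}

\subsection{Multi-Robot Model}

Robot $i$ has state $x_i\in\R^{n_i}$, input $u_i\in\R^{m_i}$, and dynamics $\dot x_i=r_i(x_i,u_i)$.

\begin{assumption}\label{ass:plant}
Each $r_i$ is globally $\beta$-Lipschitz in each argument, and there is a globally $\beta$-Lipschitz map $h_i$ with $r_i(h_i(u_i),u_i)=0$ for all $u_i$. There are $\delta_1,\delta_2>0$ such that, for every constant input $u_i$ and every initial state,
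\[
|x_i(t)-h_i(u_i)|\le\delta_1\exp(-\delta_2t)\,|x_i(0)-h_i(u_i)|,\qquad t\ge0.
\]
\end{assumption}

The stacked maps $r$ and $h$ inherit these properties with the same constants.

\subsection{Aggregative Feedback Optimization}

Given local costs $\ell_i:\R^{n_i}\times\R^p\to\R$ and aggregation rules $\phi_i:\R^{n_i}\to\R^p$, define
\[
\sigma(x)\coloneqq\frac1N\sum_{i=1}^N\phi_i(x_i),\qquad
\ell^\sigma(x)\coloneqq\sum_{i=1}^N\ell_i(x_i,\sigma(x)),\qquad
f(u)\coloneqq\ell^\sigma(h(u)).
\]
The steady-state cost $f$ is called $\ell^{\sigma,h}$ in~\cite{PCSN}. The team seeks to minimize $\ell^\sigma(x)$ subject to $x=h(u)$. The stationary points of this problem are the pairs $(h(u),u)$ with $\nabla f(u)=0$. The maps $\ell_i$, $\phi_i$, and $h_i$ are differentiable, as the controller evaluates their derivatives.

\begin{assumption}\label{ass:cost}
The cost $f$ is radially unbounded. The maps $\nabla f$, $\nabla\ell^\sigma$, $\nabla_1\ell_i$, $\nabla_2\ell_i$, and $\phi_i$ are globally $\beta$-Lipschitz.
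\end{assumption}

\section{Triggered Aggregative Tracking Feedback: Algorithm and Main Result}
\label{sec:algorithm}

\subsection{The Triggered Closed Loop}

In Algorithm~1 of~\cite{PCSN}, robot $i$ stores $w_i,z_i\in\R^p$ and $\xi_i\in\R$, and computes
\[
s_i\coloneqq w_i+\phi_i(x_i),\qquad
y_i\coloneqq z_i+\nabla_2\ell_i(x_i,s_i),\qquad
d_i\coloneqq\nabla h_i(u_i)\big(\nabla_1\ell_i(x_i,s_i)+\nabla\phi_i(x_i)\,y_i\big).
\]
These are its estimates of $\sigma(x)$, of $\psi(x)\coloneqq\frac1N\sum_j\nabla_2\ell_j(x_j,\sigma(x))$, and of its own block of $\nabla f(u)$. Let $(\hat s_i,\hat y_i)$ be the last value of $(s_i,y_i)$ that it has transmitted. With gains $\alpha_1,\alpha_2,\lambda,\nu>0$, the state $\chi\coloneqq\col(x,u,w,z,\xi)$ evolves by
\begin{equation}\label{eq:loop}
\dot x=r(x,u),\qquad \dot u=-\alpha_1d,\qquad \alpha_2\dot w=-L\hat s,\qquad \alpha_2\dot z=-L\hat y,\qquad \dot\xi=-\nu\xi.
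\end{equation}
The sampling error of robot $i$ is $e_i\coloneqq\col(s_i-\hat s_i,\,y_i-\hat y_i)$. The robot transmits, and thereby resets $e_i$ to zero, at the times
\begin{equation}\label{eq:trigger}
t_i^0=0,\qquad t_i^{k+1}=\inf\big\{t>t_i^k:\ |e_i(t)|>\lambda|d_i(t)|+|\xi_i(t)|\big\}.
\end{equation}

A \emph{trajectory} is a locally absolutely continuous solution of \eqref{eq:loop}--\eqref{eq:trigger} on an interval $[0,T^*)$. It is \emph{complete} if $T^*=\infty$ and \emph{maximal} if it cannot be extended. As is implicit in~\cite{PCSN}, we take \eqref{eq:loop} to be locally solvable when the messages are held fixed. By Peano's theorem this is automatic if $\nabla h$ and $\nabla\phi$ are continuous. We use this convention only to extend trajectories, and we do not need uniqueness.

\subsection{Stability and Convergence Analysis}

Let $G_k(x,s)\coloneqq\col(\nabla_k\ell_1(x_1,s_1),\dots,\nabla_k\ell_N(x_N,s_N))$ for $k=1,2$. The estimates $s$ and $y$ are exact when $w$ and $z$ equal
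\[
\pi^w(x)\coloneqq\one\sigma(x)-\phi(x),\qquad \pi^z(x)\coloneqq\one\psi(x)-G_2(x,\one\sigma(x)).
\]
The admissible initial states and the target set are
\[
\cS\coloneqq\{\chi:\one^\top w=\one^\top z=0\},\qquad
\cX\coloneqq\{\chi:\nabla f(u)=0,\ x=h(u),\ w=\pi^w(x),\ z=\pi^z(x),\ \xi=0\}.
\]

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:graph}, \ref{ass:plant}, and~\ref{ass:cost}, there is $\varepsilon>0$, depending only on the weighted graph and on $\beta,\delta_1,\delta_2$, with the following property. If $\alpha_1,\alpha_2,\lambda,\nu>0$ satisfy
\begin{equation}\label{eq:gains}
\gamma\coloneqq\alpha_1(1+\alpha_2)+\lambda\le\varepsilon,
\end{equation}
then the trajectories of \eqref{eq:loop}--\eqref{eq:trigger} that start in $\cS$ behave as follows.
\begin{enumerate}
\item Every trajectory is bounded, and every complete one satisfies $\dist(\chi(t),\cX)\to0$ as $t\to\infty$.
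\item Let $\bar u$ be a local minimizer and an isolated stationary point of $f$. Then
\[
\bar\chi\coloneqq\col\big(h(\bar u),\bar u,\pi^w(h(\bar u)),\pi^z(h(\bar u)),0\big)
\]
is locally asymptotically stable relative to $\cS$: trajectories starting close enough to $\bar\chi$ stay in any prescribed neighborhood of it, and the complete ones among them converge to it.
\item If $\xi_i(0)\ne0$ for all $i$, then each robot transmits finitely often in every bounded time interval, so Zeno behavior does not occur, and every maximal trajectory is complete.
\end{enumerate}
\end{theorem}

The Appendix gives the proof. To recover~\cite[Th.~3.1]{PCSN}, take
\[
\bar\alpha_1=\varepsilon/4,\qquad\bar\alpha_2=1,\qquad\bar\lambda=\varepsilon/2,\qquad\text{and any }\bar\nu>0.
\]
All positive gains with $\alpha_1<\bar\alpha_1$, $\alpha_2<\bar\alpha_2$, $\lambda<\bar\lambda$, and $\nu>\bar\nu$ satisfy~\eqref{eq:gains}. The initialization in~\cite{PCSN}, namely $w(0)=z(0)=0$ and $\xi_i(0)\neq0$ for all $i$, lies in $\cS$ and gives complete trajectories by claim~3. The set relative to which stability is asserted there is contained in $\cS$.

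\section{Conclusion}
\label{sec:conclusion}

Under the assumptions of~\cite{PCSN}, convergence of the triggered controller reduces to two $L^2$ estimates and the descent identity for the cost. The proof of claims~1 and~2 uses the communication protocol only through the bound $|e|\le\lambda|d|+|\xi|$. It therefore applies to any protocol that enforces this bound. In particular, the case $e=0$, $\xi=0$ gives the continuous-communication theorem~\cite[Th.~3.1]{CMN}, which was the starting point of the earlier proof.

\appendix[Proof of Theorem~\ref{th:main}]

We first bound the tracking errors in $L^2$ in terms of $d$ (Steps~1--3). The decrease of $f$ then absorbs this bound (Step~4), and the claims follow (Step~5).

Fix a trajectory starting in $\cS$ and a time $T$ in its domain. The letter $C$ denotes positive constants that depend only on the weighted graph and on $\beta,\delta_1,\delta_2$. The letter $K$ denotes positive constants that may also depend on the gains. Both may change from line to line, and neither depends on $T$ or on the trajectory. Relations involving time derivatives hold almost everywhere. We use freely that, if $F$ is Lipschitz and $v$ is absolutely continuous, then $F(v)$ is absolutely continuous and $|\ddt F(v)|\le\mathrm{Lip}(F)|\dot v|$.

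Define
\[
\tx\coloneqq x-h(u),\quad \tw\coloneqq w-\pi^w(x),\quad \tz\coloneqq z-\pi^z(x),\qquad
\zeta\coloneqq\col(\tx,\tw,\tz,\xi),\qquad q\coloneqq\col(\nabla f(u),\zeta).
\]
The map $\chi\mapsto(u,\zeta)$ is a homeomorphism, $q$ is a continuous function of $\chi$, and $\cX=\{\chi:q=0\}$.

\stp{Step 1: Error equations}
Let $\Delta\coloneqq G_2(x,s)-G_2(x,\one\sigma(x))$. By the definitions,
\begin{equation}\label{eq:sy}
s=\one\sigma(x)+\tw,\qquad y=\one\psi(x)+\tz+\Delta,\qquad|\Delta|\le\beta|\tw|.
\end{equation}
The chain rule gives $\nabla\ell^\sigma(x)=G_1(x,\one\sigma(x))+\nabla\phi(x)\one\psi(x)$ and $\nabla f(u)=\nabla h(u)\nabla\ell^\sigma(h(u))$. Hence
\[
d-\nabla f(u)=\nabla h(u)\Big[G_1(x,s)-G_1(x,\one\sigma(x))+\nabla\phi(x)(\tz+\Delta)+\nabla\ell^\sigma(x)-\nabla\ell^\sigma(h(u))\Big].
\]
The matrices $\nabla h$ and $\nabla\phi$ have operator norm at most $\beta$. Also, rule~\eqref{eq:trigger} keeps $|e_i|\le\lambda|d_i|+|\xi_i|$ for all $i$. Therefore
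\begin{equation}\label{eq:de}
|d-\nabla f(u)|\le C|\zeta|,\qquad |e|\le\lambda|d|+|\xi|.
\end{equation}
Substituting \eqref{eq:sy} into \eqref{eq:loop} and using $L\one=0$, we obtain
\begin{equation}\label{eq:filters}
\begin{aligned}
\alpha_2\dot{\tw}&=-L\tw+g^w, &\qquad g^w&\coloneqq L(s-\hat s)-\alpha_2\ddt\pi^w(x),\\
\alpha_2\dot{\tz}&=-L\tz+g^z, & g^z&\coloneqq L(y-\hat y-\Delta)-\alpha_2\ddt\pi^z(x).
\end{aligned}
\end{equation}
The maps $\pi^w,\pi^z$ are Lipschitz and $|\dot x|=|r(x,u)-r(h(u),u)|\le\beta|\tx|$, so
\begin{equation}\label{eq:g}
|g^w|\le C\big(|e|+\alpha_2|\tx|\big),\qquad |g^z|\le C\big(|e|+\alpha_2|\tx|+|\tw|\big).
\end{equation}
By \eqref{eq:de} and \eqref{eq:g}, each of $d,e,\dot x,\dot u,g^w,g^z$ has norm at most $K|q|$. In particular, all the $L^2$ norms below are finite. Since $h$ and $\nabla f$ are Lipschitz, \eqref{eq:filters} and $\dot\xi=-\nu\xi$ also give
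\begin{equation}\label{eq:qdot}
|\dot q|\le K|q|.
\end{equation}

\stp{Step 2: The robots}
Choose $\tau>0$ with $\delta_1\exp(-\delta_2\tau)\le\frac12$. For $t\in[0,T]$, let $t_0\coloneqq\max\{t-\tau,0\}$ and $J(t)\coloneqq\int_{t_0}^t|\dot u|$. Let $x^\circ$ solve the robot dynamics from $x^\circ(t_0)=x(t_0)$ with the input frozen at $u(t_0)$. On $[t_0,t]$ the true and frozen inputs differ by at most $J(t)$, so Gr\"onwall's inequality gives $|x(t)-x^\circ(t)|\le\beta\tau\exp(\beta\tau)J(t)$. Moreover, $|h(u(t))-h(u(t_0))|\le\beta J(t)$. Applying Assumption~\ref{ass:plant} to $x^\circ$, we get
\[
|\tx(t)|\le CJ(t)+|x^\circ(t)-h(u(t_0))|\le CJ(t)+
\begin{cases}
\delta_1|\tx(0)|, & t<\tau,\\
\frac12|\tx(t-\tau)|, & t\ge\tau.
\end{cases}
\]
By Cauchy--Schwarz, $J(t)^2\le\tau\int_{t_0}^t|\dot u|^2$, and integrating in $t$ yields $\nT{J}\le\tau\nT{\dot u}$. Taking $L^2$ norms above therefore gives $\nT{\tx}\le C\nT{\dot u}+\delta_1\sqrt\tau\,|\tx(0)|+\frac12\nT{\tx}$, that is,
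\begin{equation}\label{eq:plant}
\nT{\tx}\le C|\tx(0)|+C\alpha_1\nT{d}.
\end{equation}

\stp{Step 3: The consensus filters}
Since $\one^\top L=0$, the trajectory stays in $\cS$. Since also $\one^\top\pi^w=\one^\top\pi^z=0$, both equations in \eqref{eq:filters} have the form $\alpha_2\dot v=-Lv+g$ with $\one^\top v=0$. For such an equation, \eqref{eq:graph} gives
\[
\alpha_2\ddt|v|^2\le-2\mu|v|^2+2|v||g|\le-\mu|v|^2+|g|^2/\mu,
\]
and integration yields $\nT{v}\le\sqrt{\alpha_2/\mu}\,|v(0)|+\nT{g}/\mu$. The factor $1/\mu$ does not involve $\alpha_2$, which is why the gains can be chosen independently. Apply this bound first to $\tw$ and then to $\tz$, using \eqref{eq:g}:
\[
\nT{\tw}+\nT{\tz}\le K|\zeta(0)|+C\big(\nT{e}+\alpha_2\nT{\tx}\big).
\]
Here $\nT{e}\le\lambda\nT{d}+\nT{\xi}$ by \eqref{eq:de}, and $\nT{\xi}\le|\xi(0)|/\sqrt{2\nu}$. Together with \eqref{eq:plant}, and with $\gamma$ as in \eqref{eq:gains}, this proves
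\begin{equation}\label{eq:zeta}
\nT{\zeta}\le K|\zeta(0)|+C\gamma\nT{d}.
\end{equation}

\stp{Step 4: Closing the loop}
So far the gains were arbitrary. By \eqref{eq:de} and \eqref{eq:zeta}, there is a constant $C_0>0$, independent of them, such that
\[
\nT{d-\nabla f(u)}^2+\nT{\zeta}^2\le K|\zeta(0)|^2+C_0\gamma^2\nT{d}^2.
\]
Set $\varepsilon\coloneqq C_0^{-1/2}$ and assume \eqref{eq:gains}, so that $C_0\gamma^2\le1$. From $\dot u=-\alpha_1d$ we have the identity
\[
\tfrac{2}{\alpha_1}\ddt f(u)=-2\,\nabla f(u)^\top d=|d-\nabla f(u)|^2-|d|^2-|\nabla f(u)|^2.
\]
Integrate it over $[0,T]$ and add $\nT{q}^2=\nT{\nabla f(u)}^2+\nT{\zeta}^2$ to both sides:
\begin{equation}\label{eq:energy}
\tfrac{2}{\alpha_1}\big(f(u(T))-f(u(0))\big)+\nT{q}^2
=\nT{d-\nabla f(u)}^2+\nT{\zeta}^2-\nT{d}^2\le K|\zeta(0)|^2.
\end{equation}
By \eqref{eq:qdot}, $|q(T)|^2+\nT{q}^2\le|q(0)|^2+K\nT{q}^2$. Bounding the last term by \eqref{eq:energy}, we find $K_1,K_2>0$, independent of $T$ and of the trajectory, such that
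\begin{equation}\label{eq:main}
\boxed{\;|q(T)|^2+\nT{q}^2+K_1f(u(T))\le K_1f(u(0))+K_2|q(0)|^2.\;}
\end{equation}

\stp{Step 5: The three claims}

\emph{Boundedness and convergence.}
The function $f$ is continuous and radially unbounded, so it is bounded below and has compact sublevel sets. Thus \eqref{eq:main} bounds $u(T)$, $q(T)$, and $\nT{q}$ uniformly in $T$. In particular, $\chi$ is bounded. On a complete trajectory, $|q|^2$ is integrable over $[0,\infty)$, and so is its derivative by \eqref{eq:qdot}. Hence $|q|^2$ has a limit, which must be zero. Every accumulation point of the bounded curve $\chi(t)$ as $t\to\infty$ therefore lies in $\{q=0\}=\cX$. This proves claim~1.

\emph{Local asymptotic stability.}
Take any $\rho>0$ so small that, on the ball $|u-\bar u|<2\rho$, the point $\bar u$ minimizes $f$ and is its only stationary point. Then
\[
\eta\coloneqq\min_{|u-\bar u|=\rho}f(u)-f(\bar u)>0,
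\]
because a point of this sphere with value $f(\bar u)$ would be another local minimizer, hence stationary. The quantity $b\coloneqq K_1(f(u(0))-f(\bar u))+K_2|q(0)|^2$ is continuous in $\chi(0)$ and vanishes at $\bar\chi$. So, for $\chi(0)\in\cS$ close enough to $\bar\chi$, we have $|u(0)-\bar u|<\rho$ and, by \eqref{eq:main},
\[
|q(T)|^2+K_1\big(f(u(T))-f(\bar u)\big)\le b<\min\{K_1\eta,\rho^2\}\qquad\text{for all }T.
\]
It follows that $u$ never reaches the sphere. Thus $|u(T)-\bar u|<\rho$, whence $f(u(T))\ge f(\bar u)$ and $|\zeta(T)|\le|q(T)|<\rho$. Since $\rho$ can be arbitrarily small, $\bar\chi$ is stable. It is the only point of $\cX$ with $|u-\bar u|\le\rho$, so claim~1 gives convergence to it. This proves claim~2.

\emph{Absence of Zeno behavior.}
Since $\chi$ is bounded, so are $s$, $y$, their past values $\hat s$, $\hat y$, and all right-hand sides in \eqref{eq:loop}. Hence $\chi$ is Lipschitz in time, and so is each $\col(s_i,y_i)$, say with constant $M>0$. By \eqref{eq:trigger} and continuity, the values of $\col(s_i,y_i)$ at $t_i^k$ and $t_i^{k+1}$ are at distance at least $|\xi_i(t_i^{k+1})|$. Therefore
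\[
t_i^{k+1}-t_i^k\ge\frac{|\xi_i(0)|}{M}\exp(-\nu t_i^{k+1}).
\]
If $\xi_i(0)\neq0$ for all $i$, these gaps are bounded away from zero on each bounded interval, which thus contains finitely many transmissions. Finally, suppose that $T^*<\infty$. The Lipschitz curve $\chi$ has a limit at $T^*$. Each robot transmits at most once at that instant, since afterwards $|e_i|=0<|\xi_i|$. Local solvability then extends the trajectory beyond $T^*$, so it is not maximal. This proves claim~3.\hfill$\blacksquare$

\end{document}
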